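# REVISITING THE SHARPNESS-BASED EXCESS-RISK BOUND THROUGH AN ELEMENTARY PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theorem bounds the excess risk of a learned model by its local Rademacher complexity and a sharpness term. Its proof invokes a risk bound that rests on deep concentration inequalities for empirical processes. We give a short, self-contained proof whose only probabilistic tools are conditioning and the inequalities of Jensen and Markov. It has two steps: we delete one training sample, and we swap samples with an independent copy. The argument keeps the original constants and shows that the sharpness term and the Bernstein-type condition can both be removed. The original statement leaves two conventions implicit, namely empirical risk minimization and the scale of the loss. We state them and show by counterexamples that the statement fails if either is simply dropped.

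## 1 INTRODUCTION

Sharpness-aware minimization (Foret et al., 2021) has prompted many attempts to connect flatness with generalization. The paper *Revisiting Sharpness and Model Generalization through Local Rademacher Complexity* (Anonymous, 2027), called the source paper below, makes this connection through an excess-risk bound. Its main result, Theorem 3.5, involves the empirical sharpness at a population-risk minimizer and the empirical Rademacher complexity of the nearby loss differences.

The original proof compares population and empirical sharpness by McDiarmid's inequality, converts sharpness into a second-moment bound, and then applies a quoted risk bound (its Theorem 2.1). Most of the difficulty lies in the quoted bound. The standard derivation of such a bound needs Talagrand's inequality and a separate concentration inequality for empirical Rademacher complexity.

We show that none of these three inequalities is needed. Because the loss is nonnegative, every loss difference is bounded below by one fixed function of small mean. This controls the conditional variances of an ordinary martingale. The passage from expected to empirical complexity then reduces to an inequality in two real variables. The contributions are the following:

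- We prove the main theorem of the source paper from first principles. Appendices A–C contain the whole argument and cite no outside result.
- We obtain a stronger bound, with no sharpness term, no $n^{-3/4}$ term, and no Bernstein-type condition.
- We show that the printed statement needs a condition on the learning rule, and that it can fail for losses with a large range. Our bound is valid for every range.

### 1.1 RELATED WORK

**Local Rademacher Complexity and Risk Bounds:** The source paper attributes its quoted bound to Xu et al. (2016). The arXiv version of that work studies empirical risk minimization and states a version of the bound, without proof, for $[0,1]$-valued losses. The standard route to such bounds is Theorem 2.1 of Bartlett et al. (2005). It combines the inequality of Talagrand (1996), in the form of Bousquet (2002), with the concentration of Rademacher averages (Boucheron et al., 2000; 2003). Both ingredients are proved by the entropy method. Recent treatments still rely on Bousquet's inequality (van der Laan, 2026; Wu & Yang, 2026). Symmetrization alone gives relative deviation bounds (Cortes et al., 2019; Portier, 2026), but these are expressed through combinatorial measures of complexity. Bounds that improve when the optimal risk is small are well known (Bartlett et al., 2005; Srebro et al., 2010), and we claim no new rate.

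**Origins of the Proof Techniques:** The closest precedents for our first lemma are Panchenko (2001) and Boucheron et al. (2003). The former exploits nonnegativity to control uniform lower deviations by a second moment, using Talagrand's induction and a kernel construction. The latter treat the minimal empirical risk by the entropy method. We use instead the classical martingale estimate with conditional variances (Freedman, 1975; McDiarmid, 1998). Leave-one-out comparisons are standard in this area, and the rescaling of a class to a fixed risk level follows Bartlett & Mendelson (2006).

Our second lemma uses the fact that unnormalized Rademacher complexity is a maximum of nonnegative additive set functions (Feldman & Vondrák, 2015). We combine it with the sample swap of Vapnik & Chervonenkis (1971). We reprove what we need from these works. Our contribution is the variance estimate (7), the comparison (9), and their combination into a proof that meets the required constants.

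## 2 NOTATION AND PRELIMINARIES

**Notations.** Let $S=\{z_i\}_{i=1}^n$ be an i.i.d. sample from $\mathcal D$, and write $Pg=\mathbb E_{z\sim\mathcal D}\,g(z)$. For a loss $\ell$ and a parameter $w\in\mathcal W$, put $L_S(w)=\frac1n\sum_i\ell(w;z_i)$ and $L_{\mathcal D}(w)=P\ell(w;\cdot)$. Fix a minimizer $w^\star$ of $L_{\mathcal D}$, and let $\mathcal W_\rho(w^\star)$ be the set of parameters within distance $\rho$ of it. Define

$$\ell^\star=\ell(w^\star;\cdot),\qquad g_w=\ell(w;\cdot)-\ell^\star,\qquad \mathcal G=\{g_w: w\in\mathcal W_\rho(w^\star)\}.$$

Thus $0\in\mathcal G$, and $Pg_w$ is the excess risk of $w$. With independent uniform signs $\sigma_i$, set

$$R_S(\mathcal G)=\mathbb E_\sigma\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\sigma_ig(z_i),\qquad R=\mathbb E_S R_S(\mathcal G),\qquad \mathrm{Sharp}_{S,\rho}(w^\star)=\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n g(z_i).$$

All three quantities are nonnegative. As usual, suprema and infima over function classes are taken to be measurable.

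**Preliminaries.** Theorem 3.5 of the source paper makes the following assumptions:

- $0\le\ell(w;z)\le a$ for all $w\in\mathcal W_\rho(w^\star)$ and all $z$, and $L_{\mathcal D}(w^\star)\le\eta$.
- The Bernstein-type condition $Pg^2\le\nu Pg$ holds for all $g\in\mathcal G$.
- The parameter $\widehat w$ learned from $S$ lies in $\mathcal W_\rho(w^\star)$.

Writing $s=\log(4/\delta)/n$, it asserts that with probability at least $1-\delta$,

$$L_{\mathcal D}(\widehat w)-L_{\mathcal D}(w^\star)\le 8R_S(\mathcal G)+\sqrt{8\nu\,\mathrm{Sharp}_{S,\rho}(w^\star)\,s}+\sqrt{8a\eta s}+2\sqrt{\nu a}\,(2s)^{3/4}+\frac{32}{3}s. \tag{1}$$

Two conventions are inherited from the setting of Xu et al. (2016). First, "learned" refers to empirical risk minimization. We need only its consequence $L_S(\widehat w)\le L_S(w^\star)$. Second, the last term of (1) is written for losses in $[0,1]$. For a general range it should read $\frac{32}{3}as$, so that it scales like the other terms. Section 4 shows that (1) is false without these conventions.

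## 3 EXCESS-RISK ANALYSIS VIA SAMPLE DELETION AND SAMPLE SWAPPING

The first lemma says that a parameter with large excess risk is unlikely to fit the training set as well as $w^\star$.

**Lemma 3.1.** *Suppose that $0\le\ell\le1$ on $\mathcal W_\rho(w^\star)$ and $L_{\mathcal D}(w^\star)\le\eta$. For every $u>2R$,*

$$\Pr\Big(\exists g\in\mathcal G:\ Pg\ge u,\ \sum_{i=1}^n g(z_i)\le0\Big)\le\exp\left(-\frac{n(u-2R)^2}{4(u+2\eta)}\right). \tag{2}$$

Appendix A gives the proof. The second lemma replaces $R$ by its empirical version.

**Lemma 3.2.** *Suppose that $0\le\ell\le1$ on $\mathcal W_\rho(w^\star)$. For every $t>0$,*

$$\Pr\big(R>3R_S(\mathcal G)+2t\big)\le e^{-nt}. \tag{3}$$

Appendix B gives the proof. A suitable choice of $u$ now yields the main result.

**Theorem 3.3.** *Suppose that $0\le\ell\le a$ on $\mathcal W_\rho(w^\star)$ for some $a>0$, and that $L_{\mathcal D}(w^\star)\le\eta$. Let $\delta\in(0,1)$. With probability at least $1-\delta$, every $\widehat w\in\mathcal W_\rho(w^\star)$ with $L_S(\widehat w)\le L_S(w^\star)$ satisfies*

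$$L_{\mathcal D}(\widehat w)\le\inf_{w\in\mathcal W}L_{\mathcal D}(w)+8R_S(\mathcal G)+\sqrt{\frac{8a\eta\log(2/\delta)}{n}}+\frac{32a\log(2/\delta)}{3n}. \tag{4}$$

Appendix C gives the proof.

**Recovering the source theorem.** In (4), enlarge $\log(2/\delta)$ to $\log(4/\delta)$ and add the two nonnegative terms of (1) that contain $\nu$. For $a\le1$ this gives (1) exactly as printed. For every $a$ it gives (1) with last term $\frac{32}{3}as$.

The printed form also follows for $a>1$ whenever $n\ge102\,(a/\nu)^2\log(4/\delta)$. Indeed, $\frac{32}{3}as\le2\sqrt{\nu a}\,(2s)^{3/4}$ is equivalent to $s\le\frac{81}{8192}(\nu/a)^2$.

## 4 NECESSITY OF THE TWO CONVENTIONS

The following result plays no part in the proof of Theorem 3.3. It shows that no proof of (1) can dispense with the conventions of Section 2.

**Proposition 4.1.** *Under the three assumptions listed in Section 2, inequality (1) can fail with probability greater than $\delta$ in each of the following cases:*

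1. *$a=1$, and $\widehat w$ is produced by an arbitrary learning rule.*
2. *$\widehat w$ is an exact empirical risk minimizer, and $a$ is unrestricted.*

Both examples are one-dimensional and appear in Appendix D.

## 5 CONCLUSION

The excess-risk bound of the source paper follows from a leave-one-out variance estimate and a random swap of paired samples. Neither step uses the entropy method, an isoperimetric inequality, or a contraction principle. The proof also shows that the bound stays true, with the same remaining constants, when its sharpness term is deleted. The bound therefore does not by itself identify sharpness as a separate factor in generalization. This observation has no bearing on the experiments of the source paper.

## A PROOF OF LEMMA 3.1

We may assume that some $g\in\mathcal G$ has $Pg\ge u$. Define

$$\mathcal H=\Big\{\frac{u}{Pg}\,g:\ g\in\mathcal G,\ Pg\ge u\Big\},\qquad Y=\inf_{h\in\mathcal H}\sum_{j=1}^n h(z_j). \tag{5}$$

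The event in (2) implies $Y\le0$. Every $h\in\mathcal H$ has $Ph=u$. Since the scaling factors lie in $(0,1]$, it also satisfies $-\ell^\star\le h\le1$. For the same reason, and because $0\in\mathcal G$, we have $R_S(\mathcal H)\le R_S(\mathcal G)$.

**The mean.** Let $\{z_j'\}$ be an independent copy of $S$. Jensen's inequality and the symmetry of each pair $(z_j,z_j')$ give

$$nu-\mathbb EY=\mathbb E\sup_{h}\sum_j\big(Ph-h(z_j)\big)\le\mathbb E\sup_{h}\sum_j\sigma_j\big(h(z_j')-h(z_j)\big)\le2nR. \tag{6}$$

**Deleting one sample.** Let $D_i=Y-\inf_h\sum_{j\ne i}h(z_j)$. The bounds on $h$ give $-\ell^\star(z_i)\le D_i\le1$. Write $\mathbb E_{z_i}$ for integration over $z_i$ alone. The mean of an infimum is at most the infimum of the means, so $\mathbb E_{z_i}D_i\le u$. Therefore

$$D_i^2\le|D_i|\le D_i+2\ell^\star(z_i),\qquad\text{and hence}\qquad \mathbb E_{z_i}D_i^2\le v:=u+2\eta. \tag{7}$$

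**The tail.** Write $\mathbb E_i=\mathbb E[\,\cdot\mid z_1,\dots,z_i]$ and $X_i=\mathbb E_iD_i$. Then $|X_i|\le1$, and $\mathbb E_{i-1}X_i^2\le\mathbb E_{i-1}D_i^2\le v$. Since $Y-D_i$ does not involve $z_i$,

$$\mathbb E_iY-\mathbb E_{i-1}Y=X_i-\mathbb E_{i-1}X_i .$$

We use $1+x\le e^x\le1+x+x^2$ for $|x|\le1$. For $0\le\lambda\le1$ it gives

$$\mathbb E_{i-1}e^{-\lambda(\mathbb E_iY-\mathbb E_{i-1}Y)}\le e^{\lambda\mathbb E_{i-1}X_i}\big(1-\lambda\mathbb E_{i-1}X_i+\lambda^2v\big)\le e^{\lambda^2v},$$

where the last step uses that $1+x\le e^x$ holds for all real $x$. Apply this estimate for $i=n,\dots,1$. Together with Markov's inequality and (6), it yields

$$\Pr(Y\le0)\le\mathbb Ee^{-\lambda Y}\le e^{-\lambda\mathbb EY+n\lambda^2v}\le e^{-n\lambda(u-2R)+n\lambda^2v}.$$

The choice $\lambda=(u-2R)/(2v)\in(0,\tfrac12]$ proves (2). ∎

## B PROOF OF LEMMA 3.2

Fix points $z_1,\dots,z_{2n}$ and let $N=\{1,\dots,2n\}$. Let $V\subseteq[-\frac12,\frac12]^{2n}$ be the closure of the set of vectors $(\ell(w;z_j)-\frac12)_{j\in N}$ with $w\in\mathcal W_\rho(w^\star)$. For $I\subseteq N$, define

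$$F(I)=\mathbb E_\sigma\max_{x\in V}\sum_{j\in I}\sigma_jx_j .$$

The signs have mean zero, so translating $V$ does not change $F$. Hence, when $|I|=n$, the number $F(I)/n$ is the empirical Rademacher complexity of $\mathcal G$ on $\{z_j\}_{j\in I}$.

**An additive lower bound.** For each sign vector $\sigma$, choose a maximizer $x^\sigma$ in the definition of $F(N)$. Put $c_j=\mathbb E_\sigma[\sigma_jx_j^\sigma]\le\frac12$. Then

$$\sum_{j\in I}c_j\le F(I)\le F(N)=\sum_{j\in N}c_j\qquad\text{for all } I\subseteq N. \tag{8}$$

The first inequality uses $x^\sigma$ as a candidate in $F(I)$. The second is Jensen's inequality over the signs outside $I$. Taking $I=N\setminus\{j\}$ shows that $c_j\ge0$.

**Swapping.** Form $I$ by choosing one index from each pair $\{j,n+j\}$, uniformly and independently. By (8), $F(N\setminus I)-3F(I)\le\sum_{j\notin I}c_j-2\sum_{j\in I}c_j$. Therefore

$$\mathbb E_I\exp\frac{F(N\setminus I)-3F(I)}{2}\le\prod_{j=1}^n\frac{e^{c_j/2-c_{n+j}}+e^{c_{n+j}/2-c_j}}{2}\le1. \tag{9}$$

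For the last step, each factor is convex in $(c_j,c_{n+j})\in[0,\frac12]^2$, so it suffices to check the corners. The values there are $1$, $e^{-1/4}$, and $\frac12(e^{1/4}+e^{-1/2})\le\frac12(\frac43+\frac23)=1$.

Now draw the $2n$ points independently from $\mathcal D$. For each fixed choice of $I$, the points indexed by $I$ and by $N\setminus I$ form two independent training sets $S$ and $S'$. Jensen's inequality over $S'$ and the average of (9) give

$$\mathbb E\,e^{n(R-3R_S(\mathcal G))/2}\le\mathbb E\,e^{n(R_{S'}(\mathcal G)-3R_S(\mathcal G))/2}\le1 .$$

Markov's inequality proves (3). ∎

## C PROOF OF THEOREM 3.3

After dividing $\ell$ and $\eta$ by $a$, we may assume that $a=1$. Set

$$t=\frac{\log(2/\delta)}{n},\qquad b=\sqrt{8\eta t},\qquad y=\frac{8R+16t}{3},\qquad u=b+y .$$

Then $u-2R=b+(y/4+4t)>0$. Since $(y/4+4t)^2\ge4yt$,

$$(u-2R)^2\ge b^2+8bt+4yt\ge4t(u+2\eta).$$

The events in Lemmas 3.1 and 3.2 thus each have probability at most $e^{-nt}=\delta/2$. Outside their union, every $\widehat w\in\mathcal W_\rho(w^\star)$ with $L_S(\widehat w)\le L_S(w^\star)$ satisfies

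$$Pg_{\widehat w}<u\le b+\frac{8\big(3R_S(\mathcal G)+2t\big)+16t}{3}=8R_S(\mathcal G)+\sqrt{8\eta t}+\frac{32}{3}t .$$

This is (4). ∎

## D PROOF OF PROPOSITION 4.1

In both examples, $\mathcal W=[-1,1]$, $\rho=1$, and $w^\star=0$.

**Case 1.** Take $\ell(w;z)=|w|$, $a=\nu=1$, and $\eta=0$. The sharpness equals $1$, and $R_S(\mathcal G)\le n^{-1/2}$. For fixed $\delta$, the right-hand side of (1) tends to zero as $n\to\infty$. The rule $\widehat w=1$ always has excess risk $1$.

**Case 2.** For $n\ge25$, let $z\in\{0,1\}$ equal $1$ with probability $p=(24/n)^2$, and take

$$\ell(w;z)=(1-|w|)\,nz+24|w| .$$

Then $g_w(z)=|w|(24-nz)$, and

$$Pg_w=24|w|\Big(1-\frac{24}{n}\Big),\qquad Pg_w^2=1152\,w^2\Big(1-\frac{24}{n}\Big)\le48\,Pg_w .$$

The assumptions hold with $a=n$, $\nu=48$, and $\eta=576/n$.

Let $A$ be the event that exactly $25$ samples equal $1$, and put $\delta=\Pr(A)/2$. Since $\Pr(A)=\binom n{25}p^{25}(1-p)^{n-25}=\Theta(n^{-25})$, we have $s=O(n^{-1}\log n)$. The last three terms of (1) therefore sum to $O(n^{-1/4}\log^{3/4}n)$.

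On $A$, we have $L_S(w)-L_S(0)=-|w|$. Hence the sharpness at $w^\star$ is zero, and the empirical risk minimizers are $\pm1$. By symmetry of the signs and the Cauchy–Schwarz inequality,

$$R_S(\mathcal G)=\frac1{2n}\,\mathbb E_\sigma\Big|\sum_i\sigma_i(24-nz_i)\Big|\le\frac{\sqrt{25n^2-624n}}{2n}\le\frac52 .$$

So on $A$ the right-hand side of (1) is at most $20+o(1)$, while the left-hand side equals $24-576/n$. For large $n$, inequality (1) fails with probability at least $\Pr(A)=2\delta$. ∎
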